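\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb,geometry,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pa}{\partial}
\newcommand{\ip}[1]{\langle #1\rangle}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{How often is a normal extremal locally minimizing?}
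\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normal sub-Riemannian extremals are locally minimizing, but for general optimal control problems this statement is false. We show that it fails only on a null set. For an autonomous problem with fixed time and end-points, a compact control set, and data of class $C^{1,1}$ in the state, the normal extremal issued from almost every covector is strictly minimizing on all sufficiently short sub-intervals. No Legendre condition, convexity or assumption on switchings is needed. Within a compact set, the covectors which fail by time $T$ have measure $O(T^2)$, and this order is sharp. In $\R^n$ we also obtain Jacobi's test for almost every normal extremal (its negative half under a rank condition and with relaxed competitors). For every norm, almost all normal sub-Finsler extremals are therefore geodesics. We prove that all of them are, for every smooth frame, exactly when the norm is strongly convex.
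\end{abstract}

\paragraph*{Keywords:} Maximum Principle, normal extremal, local optimality, sub-Finsler geometry

\paragraph*{MSC 2020:} 49K15, 53C17, 49J52

\section{Introduction}

\paragraph{Motivations.}
J\'o\'zwikowski and Respondek \cite{JR} explained the local optimality of normal sub-Riemannian extremals by a direct comparison of controls. They expressed the hope that such arguments would reach other optimal control problems. The obstacle is that the statement itself does not survive. A trajectory may satisfy the Pontryagin Maximum Principle (\emph{PMP}, in short) with a normal multiplier and be beaten on every sub-interval. This happens even for left-invariant polyhedral Finsler metrics on three-dimensional Lie groups \cite{FPR}. We are led to the question:
\begin{equation*}\tag{Q}\label{eqn:question}
\text{For how many normal extremals is the PMP sufficient for local optimality?}
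\end{equation*}
We consider autonomous problems with a compact control set and data of class $C^{1,1}$ in the state. For these the answer to \eqref{eqn:question} is: for almost all, with respect to the Liouville measure on initial covectors (Theorem \ref{thm:main}). The heart of the matter is a sharp estimate. In a compact set, the covectors whose extremals are not minimizing on $[0,T]$ have measure $O(T^2)$ (Theorem \ref{thm:short}). For problems on open subsets of $\R^n$ we then show that almost every normal extremal has an index form. Its positivity implies strong local optimality, and under a rank condition a negative value excludes it in the relaxed problem (Theorem \ref{thm:jacobi}). Finally, we determine the norms for which the theorem of \cite{JR} holds for all smooth frames with no exceptional set (Theorem \ref{thm:norms}).

The sufficient conditions known to us require some structure along the extremal. Examples are a smooth maximized Hamiltonian \cite{AS}, strongly convex velocity sets \cite{Pli}, finitely many regular switchings \cite{ASZ}, and, most recently, finitely many arcs satisfying strong Legendre conditions \cite{AM}. For a general control set such structure need not be present even generically. If the unit circle of a planar norm has edges in a dense set of directions, then the corresponding maximized Hamiltonian is not $C^1$ on any open set. On the other hand, our results do not replace those conditions for a given extremal. Singular arcs, for instance, may lie in the exceptional set and still reach an open set of end-points.

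The closest almost-everywhere result that we know is due to Kapovitch, Lytchak and Petrunin \cite{KLP}. They proved that almost every direction on the boundary of a convex body starts an infinite geodesic. We borrow their scheme of losing a set of measure $o(T)$ in each time step $T$ and iterating, though their estimates rest on Alexandrov geometry and do not apply here. Ambrosio's theory of BV vector fields \cite{Amb} provides a measure-preserving flow of the maximized Hamiltonian, but it says nothing about optimality.

\paragraph{Outline of the proof.}
We do not start from an extremal and try to verify it. Instead we produce many minimizers and measure the set of their initial covectors. For $w=(\bar x,\bar p)$ let $S(w)$ be the maximum of
$$\ip{\bar p,x(T)-x(0)}-\text{cost}$$
over all trajectories whose end-points have the \emph{midpoint} $\bar x$. This is a variational version of Poincar\'e's generating function \cite{Wei}. A maximizer is obviously optimal between its own end-points. If $S$ is differentiable at $w$, its initial covector is $w-\frac12J\nabla S(w)$, where $J$ is the standard symplectic matrix.

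The function $S$ is Lipschitz and semiconvex with constants $O(T)$. One would expect its singularities to leave gaps of measure $O(T)$ among the initial covectors. However, the first-order term of the relevant Jacobian is the trace of $J$ times a symmetric matrix, and so it vanishes. This is the purpose of the midpoint, and it is why the gaps have measure $O(T^2)$ (Lemma \ref{lem:measure}).

Next, we compare a maximizing control with another one, in the spirit of \cite{JR}. Where $S$ has a suitable second differential, the loss in the maximum condition dominates the square of the $L^1$-deviation of the velocity (Lemma \ref{lem:excess}). Inequalities of this type are a standard \emph{hypothesis} in the stability theory of bang-bang controls, see e.g.\ \cite{OV}. Here the inequality is a conclusion, and it takes the place of the Legendre condition. It shows that no other extremal branches off our minimizer, which lets us iterate. In $1/T$ steps we lose a set of measure $O(T)$, and we let $T$ tend to zero.

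\paragraph{Organization of the paper.}
Section \ref{sec:extremals} contains the setting and the statements. In Section \ref{sec:midpoint} we study $S$ and prove Theorems \ref{thm:short} and \ref{thm:main}. The remaining results are proved in Section \ref{sec:long}. Appendix \ref{app} contains a compactness lemma and the proof of Lemma \ref{lem:measure}.

\paragraph{Notation and conventions.}
In canonical coordinates we write $z=(x,p)\in\T^\ast Q$ and $J(x,p)=(p,-x)$. The symbols $|\cdot|$, $\ip{\cdot,\cdot}$ and $\nabla$ are Euclidean. By $\vol$ we denote the Liouville measure, which is the Lebesgue measure in these coordinates. For a symmetric matrix $B$ with eigenvalues $\lambda_i$ we put $\sigma_2(B)=\sum_{i<j}\lambda_i\lambda_j$. Integrals without limits are taken over $[0,T]$.

\section{Normal extremals of a control problem}\label{sec:extremals}

\paragraph{Optimal control problem.}
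Let $Q$ be a smooth $n$-dimensional manifold and $U$ a compact metric space. Let $f:Q\times U\to\T Q$ be a family of vector fields and $L:Q\times U\to\R$ a cost density. We assume that
\begin{equation*}\tag{A}\label{eqn:A}
\begin{gathered}
\text{in every chart $f$, $L$, $\pa_xf$ and $\pa_xL$ are continuous in $(x,u)$,}\\
\text{and $\pa_xf$, $\pa_xL$ are locally Lipschitz in $x$, uniformly in $u$.}
\end{gathered}
\end{equation*}
By a \emph{control} we mean a relaxed control, that is, a measurable curve $u(\cdot)$ of probability measures on $U$. Functions on $U$ are extended to measures by integration. A control with values in $U$ is called \emph{ordinary}. A \emph{trajectory} is a pair $(x,u)$ with $x$ absolutely continuous and $\dot x=f(x,u)$ a.e. We study the problem:
\begin{equation*}\tag{P}\label{eqn:P}
\text{minimize }\ \C(x,u)=\int_s^tL(x,u)\ \text{ among trajectories with given $x(s)$ and $x(t)$.}
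\end{equation*}
Allowing relaxed competitors only strengthens a statement of optimality.

\begin{definition}
A trajectory is \emph{minimizing} if it solves \eqref{eqn:P} for its own end-points. It is \emph{strictly minimizing} if, moreover, every solution has the same curve $x(\cdot)$. It is \emph{locally (strictly) minimizing} if, for some $\eps>0$, it is so on every sub-interval of length at most $\eps$. It is a \emph{(strict) strong local minimizer} if it is (strictly) minimizing among the trajectories in some $C^0$-neighborhood of $x(\cdot)$.
\end{definition}
By concatenation, a (strictly) minimizing trajectory remains so on each sub-interval.

\paragraph{Normal extremals.}
Put $h(z,u)=\ip{p,f(x,u)}-L(x,u)$ and $H(z)=\max_{u\in U}h(z,u)$. A \emph{normal extremal} (\emph{extremal}, in short) is an absolutely continuous curve $z(\cdot)$ in $\T^\ast Q$ which, for some control $u$, satisfies a.e.
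\begin{align}
\dot z&=J\nabla h(z,u),\label{eqn:ham}\\
h(z,u)&=H(z).\label{eqn:max}
\end{align}
As usual, $H$ is constant along an extremal. The cost of the underlying trajectory is the integral of $\ip{p,\dot x}-H$, so it does not depend on the choice of $u$. We apply the above terminology to extremals through their trajectories. Every covector starts at least one extremal (Lemma \ref{lem:limits}).

\paragraph{Local optimality.}
Our main results are the following two theorems.

\begin{theorem}[Short arcs]\label{thm:short}
Assume \eqref{eqn:A} and let $K\subset\T^\ast Q$ be compact. There are $C,T_0>0$ such that for each $T\in(0,T_0]$ there is a Borel set $G_T\subset K$ with
$$\vol(K\setminus G_T)\le CT^2$$
and with the following property. Each covector in $G_T$ starts exactly one extremal on $[0,T]$, and this extremal is strictly minimizing.
\end{theorem}

\begin{theorem}[Local optimality of almost all extremals]\label{thm:main}
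Assume \eqref{eqn:A}. For almost every $z_0\in\T^\ast Q$, every extremal $z:[0,T]\to\T^\ast Q$ with $z(0)=z_0$, of any duration $T$, is locally strictly minimizing. It is the only extremal on $[0,T]$ starting at $z_0$, it is generated by an ordinary control, and its velocity has bounded variation.

Moreover, fix $T$ and a compact set $K$. Consider the extremals $z:[0,T]\to K$ which fail to be strictly minimizing on some sub-interval of length at most $\eps$. Their initial covectors lie in a set of measure $O(\eps)$ as $\eps\to0$.
\end{theorem}

Bounded variation is the counterpart of the Lipschitz continuity of the velocity, whose link with optimality is stressed in \cite{JR}.

\begin{example}[Sharpness]
Let $Q=\R$, $U=[-1,1]^2$, $f=u^1$ and $L=-u^2x$, so that $H=|x|+|p|$. An extremal with $H=e>0$ runs around a square with period $4e$. If $6e\le T$, then $[0,T]$ contains a full period beginning at $x=0$, whose cost is $-2e^2$. A single tent of height $2e$ has the same end-points and cost $-4e^2$. Thus the covectors failing by time $T$ fill at least the set $\{0<H\le T/6\}$, of area $T^2/18$. In the same way, the extremal $z\equiv0$ is not minimizing on any interval.
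\end{example}

\paragraph{Long arcs.}
Let $Q$ be open in $\R^n$ and let $z$ be an extremal on $[0,T]$. We call a matrix $M_{ts}$ the \emph{differential of the flow} along $z$ from $s$ to $t$ if all extremals $\wt z$ on $[s,t]$ satisfy
$$\wt z(t)-z(t)=M_{ts}\big(\wt z(s)-z(s)\big)+o\big(|\wt z(s)-z(s)|\big).$$
The times $iT/2^j$ will be called \emph{dyadic}. A \emph{broken Jacobi field} consists of dyadic times $0=t_0<\dots<t_m=T$ and vectors $\xi_i,\pi_i^\pm\in\R^n$ with
$$\xi_0=0,\qquad M_{t_{i+1}t_i}(\xi_i,\pi_i^+)=(\xi_{i+1},\pi_{i+1}^-)\quad\text{for }0\le i<m.$$
The \emph{index form} is
$$\I=\sum_{i=0}^{m-1}\big(\ip{\pi_{i+1}^-,\xi_{i+1}}-\ip{\pi_i^+,\xi_i}\big).$$
Inserting a node with $\pi^+=\pi^-$ does not change it.

\begin{theorem}[Jacobi's test]\label{thm:jacobi}
Assume \eqref{eqn:A}, let $Q\subset\R^n$ be open, and fix $T>0$. For almost every $z_0$, an extremal $z:[0,T]\to\T^\ast Q$ starting at $z_0$ has symplectic differentials $M_{ts}$ for all dyadic $s<t$, and the following hold.
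\begin{enumerate}[(i)]
\item Suppose that $\I>0$ for each broken Jacobi field with $\xi_m=0$ and with some $\xi_i\ne0$. Then $z$ is a strict strong local minimizer.
\item Suppose that $\I<0$ for some broken Jacobi field with $\xi_m=0$, and that the end-values $\xi_m$ of all broken Jacobi fields fill $\R^n$. Then $z$ is not a strong local minimizer of the relaxed problem \eqref{eqn:P}.
\end{enumerate}
\end{theorem}

\paragraph{Time-optimal and sub-Finsler problems.}
A \emph{sub-Finsler structure} is given by a norm $\|\cdot\|$ on $\R^k$ and a frame $X_1,\dots,X_k$ of smooth vector fields on $Q$. Its normal extremals are defined by $f=\sum_iu^iX_i$ and $L=\frac12\|u\|^2$, with $u\in\R^k$. A \emph{geodesic} is a trajectory whose sufficiently short sub-arcs minimize the length, that is, the integral of $\|u\|$.

\begin{corollary}\label{cor}
\begin{enumerate}[(i)]
\item Assume \eqref{eqn:A} with $L=0$. For almost every $z_0$ with $H(z_0)>0$, all sufficiently short sub-arcs of an extremal $z:[0,T]\to\T^\ast Q$ starting at $z_0$ are time-optimal.
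\item In every sub-Finsler structure, the normal extremals issued from almost every covector project to geodesics.
\end{enumerate}
\end{corollary}

\begin{theorem}[When there are no exceptions]\label{thm:norms}
For a norm on $\R^k$ the following are equivalent.
\begin{enumerate}[(a)]
\item The norm is strongly convex, i.e., $\|\cdot\|^2-c|\cdot|^2$ is convex for some $c>0$.
\item In every sub-Finsler structure with this norm, all normal extremals project to geodesics.
\end{enumerate}
\end{theorem}
The implication (a)$\Rightarrow$(b) is classical in substance (cf.\ \cite{Pli}) and we include a short proof for completeness.

\section{The midpoint approach}\label{sec:midpoint}

We work in canonical coordinates near a fixed covector. Let $\Omega_j$ be the open ball of radius $j\rho$ around it, where $\overline\Omega_5$ lies in the chart. Choose $\Lambda\ge1$ such that each $\nabla h(\cdot,u)$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on $\Omega_5$. We assume that
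$$\Lambda T\le\min\{1,\rho\}.$$
A solution of \eqref{eqn:ham} on $[0,T]$ which meets $\Omega_4$ then stays in $\Omega_5$. Since $f=\pa_ph$, the same holds for trajectories and the projections of these balls to $Q$.

\paragraph{Construction of the generating function.}
For $y:[0,T]\to\R^{2n}$ put
$$(\K y)(t)=\frac12\int\operatorname{sgn}(t-s)\,Jy(s)\dd s.$$
The operator $\K$ is symmetric in $L^2$, because its kernel and $J$ are both antisymmetric. A curve solves \eqref{eqn:ham} with $z(0)+z(T)=2w$ exactly when
\begin{equation}\label{eqn:fixed}
z=w+\K y,\qquad\text{where }y=\nabla h(z,u).
\end{equation}
The right-hand side is a contraction in $z$, with constant $\frac12$ in the uniform norm, and its values lie within $\rho/2$ of $w$. Hence for $w=(\bar x,\bar p)\in\Omega_3$ and any control $u$ there is a unique solution $z^{u,w}=(x,p)$ in $\Omega_5$. We define
$$S_u(w)=\ip{\bar p,x(T)-x(0)}-\C(x,u),\qquad S(w)=\max_uS_u(w).$$
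The maximum is attained by Lemma \ref{lem:limits}.

The $x$-component of \eqref{eqn:fixed} does not involve $p$ and is a contraction by itself. So any trajectory $(\wt x,v)$ which starts in the projection of $\Omega_4$ and has $\wt x(0)+\wt x(T)=2\bar x$ is the projection of $z^{v,w}$. For such a trajectory
\begin{equation}\label{eqn:cost}
\C(\wt x,v)=\ip{\bar p,\wt x(T)-\wt x(0)}-S_v(w).
\end{equation}

\paragraph{A comparison of two controls.}
Fix $u$ and $w$, and let $z=z^{u,w}$, $y=\nabla h(z,u)$ and $Y=\int y$. For another control $v$ we define, along the same curve $z$,
$$W(v)=\int\big(h(z,u)-h(z,v)\big),\qquad d_v=\nabla h(z,v)-\nabla h(z,u).$$

\begin{lemma}\label{lem:compare}
Let $w+\delta\in\Omega_3$. Put $\wt z=z^{v,w+\delta}$, $\zeta=\wt z-z$ and $\eta=\nabla h(\wt z,v)-y$. Then
\begin{equation}\label{eqn:zeta}
\zeta=\delta+\K\eta,\qquad|\eta-d_v|\le\Lambda|\zeta|,
\end{equation}
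and, with a remainder satisfying $|R|\le\frac\Lambda2\int|\zeta|^2$,
\begin{equation}\label{eqn:compare}
S_v(w+\delta)-S_u(w)-\ip{Y,\delta}=-W(v)+\int\ip{\eta,\delta+\tfrac12\K\eta}+R.
\end{equation}
In particular, the left-hand side equals $-W(v)+O(|\delta|^2+\|d_v\|_{L^1}^2)$, with an absolute constant.
\end{lemma}
\begin{proof}
The relations \eqref{eqn:zeta} are immediate. The curve $z-w$ takes opposite values at $0$ and $T$, so an integration by parts gives
$$\int\ip{y,\K y}=\int\big(\ip{\dot x,p-\bar p}-\ip{\dot p,x-\bar x}\big)=2\int\ip{\dot x,p-\bar p}.$$
Therefore $S_u(w)=\int h(z,u)-\frac12\int\ip{y,\K y}$. We subtract this from the same formula for $S_v(w+\delta)$. Writing $\wt y=y+\eta$ and using the symmetry of $\K$, we get
$$S_v(w+\delta)-S_u(w)=\int\big(h(\wt z,v)-h(z,u)\big)-\int\ip{\wt y,\K\eta}+\frac12\int\ip{\eta,\K\eta}.$$
Substituting $\K\eta=\zeta-\delta$ in the middle term gives \eqref{eqn:compare} with $R=\int\big(h(\wt z,v)-h(z,v)-\ip{\wt y,\zeta}\big)$. The bound on $R$ is Taylor's formula. Finally, \eqref{eqn:zeta} implies $\max|\zeta|\le2|\delta|+\|d_v\|_{L^1}$, which gives the last assertion.
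\end{proof}

\begin{lemma}\label{lem:S}
The function $S$ is $\Lambda T$-Lipschitz on $\Omega_3$, and $S+\Lambda T|\cdot|^2$ is convex. If $S_u(w)=S(w)$, then $z=z^{u,w}$ is an extremal. If, in addition, $S$ is differentiable at $w$, then
$$z(0)=\Psi_-(w)\quad\text{and}\quad z(T)=\Psi_+(w),\qquad\text{where }\Psi_\pm(w)=w\pm\tfrac12J\nabla S(w).$$
\end{lemma}
\begin{proof}
Lemma \ref{lem:compare} with $v=u$ gives $\nabla S_u(w)=Y$, and $|Y|\le\Lambda T$. It also gives $|\nabla S_u(w+\delta)-\nabla S_u(w)|=|\int\eta|\le2\Lambda T|\delta|$. So each $S_u$ has the first two properties, and they pass to the maximum.

Let $u$ be a maximizer. Let $v$ equal $c\in U$ on $[t,t+s]$ and $u$ elsewhere. Lemma \ref{lem:compare} with $\delta=0$ gives $W(v)\ge-O(s^2)$. Hence $h(z,u)\ge h(z,c)$ a.e., and a countable dense set of values $c$ yields \eqref{eqn:max}. If $S$ is differentiable at $w$, then $\nabla S(w)=\nabla S_u(w)=Y$, since $S_u$ touches $S$ from below. It remains to evaluate \eqref{eqn:fixed} at $0$ and $T$.
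\end{proof}

\paragraph{Regular midpoints.}
By Alexandrov's theorem (see \cite[Ch.~13]{RW}), the semiconvex function $S$ is \emph{twice differentiable} at almost every $w$. This means that there is a symmetric matrix $A$ such that all subgradients of $S$ at $w+\delta$ equal $\nabla S(w)+A\delta+o(|\delta|)$, and
\begin{equation}\label{eqn:taylor}
S(w+\delta)=S(w)+\ip{\nabla S(w),\delta}+\tfrac12\ip{A\delta,\delta}+o(|\delta|^2).
\end{equation}
At such a point we put $B=A+3\Lambda T\Id$, so that $B\ge\Lambda T\Id$. Fix the constant $a=1/(40n)$.

\begin{definition}
A point $w\in\Omega_2$ is a \emph{regular midpoint} if $S$ is twice differentiable at $w$ and $\sigma_2(B)\le a^4/2$. The Borel set of regular midpoints is denoted by $\Reg$.
\end{definition}
We do not ask that $B$ be small. It may have one large eigenvalue, as happens at a switching.

\begin{lemma}\label{lem:measure}
We have $\vol\big(\Omega_1\setminus\Psi_-(\Reg)\big)\le CT^2$, where $C$ depends only on $n$, $\Lambda$ and $\rho$.
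\end{lemma}
The proof uses only convex analysis and is given in Appendix \ref{app}.

Now fix $w\in\Reg$ and a maximizer $u$, and let $z=z^{u,w}$. We introduce the mutually dual norms $|\zeta|_B=\ip{B\zeta,\zeta}^{1/2}$ and $|y|_\ast=\ip{B^{-1}y,y}^{1/2}$. They satisfy
\begin{equation}\label{eqn:norms}
|Jy|_B\le a^2|y|_\ast,\qquad\Lambda T|\zeta|^2\le|\zeta|_B^2,\qquad|y|\le\Lambda|\zeta|\ \Rightarrow\ T|y|_\ast\le|\zeta|_B.
\end{equation}
The last two properties follow from $B\ge\Lambda T\Id$. For the first, write $B^{1/2}JB^{1/2}$ in an orthonormal eigenbasis of $B$. Its diagonal vanishes and its other entries are at most $\sqrt{\lambda_i\lambda_j}$ in modulus. So its norm is at most $\sqrt{2\sigma_2(B)}\le a^2$.

Put $\ell(v)=\int|d_v|_\ast$. The next lemma is our substitute for the Legendre condition.

\begin{lemma}\label{lem:excess}
There is $r>0$ such that every control $v$ with $\ell(v)\le r$ satisfies
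$$W(v)\ge4a^2\ell(v)^2.$$
\end{lemma}
\begin{proof}
Write $\ell=\ell(v)$ and take a basis $e_1,\dots,e_{2n}$ orthonormal for $|\cdot|_B$. Since $|d_v|_\ast\le\sum_i|\ip{d_v,e_i}|$, there are a vector $e=\pm e_i$ and a measurable set $F\subset[0,T]$ with
$$\int_F\ip{d_v,e}\ge\frac{\ell}{4n}=10a\ell.$$
Let $v'$ equal $v$ on $F$ and $u$ elsewhere. By \eqref{eqn:max} we have $W(v')\le W(v)$.

Apply Lemma \ref{lem:compare} to $v'$ and $\delta=a\ell e$, and put $Z=\max|\zeta|_B$. From \eqref{eqn:zeta} and \eqref{eqn:norms} we get
$$\int|\eta-d_{v'}|_\ast\le Z,\qquad|\K\eta|_B\le\frac{a^2}2(\ell+Z),\qquad|R|\le\frac12Z^2.$$
In particular $Z\le a\ell+\frac{a^2}2(\ell+Z)$, so that $Z\le2a\ell\le\ell$. The right-hand side of \eqref{eqn:compare} is thus at least
$$-W(v)+10a^2\ell^2-a\ell Z-\frac{a^2}4(\ell+Z)^2-\frac12Z^2\ \ge\ -W(v)+5a^2\ell^2.$$
On the other hand, $S_{v'}\le S$ and $A\le B$. By \eqref{eqn:taylor}, the left-hand side of \eqref{eqn:compare} is at most $|\delta|_B^2=a^2\ell^2$ when $\ell$ is small.
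\end{proof}

\begin{lemma}\label{lem:stable}
There is $C_w>0$ with the following property. Let $\wt z$ be an extremal with control $v$ on a closed interval $I\subset[0,T]$, and extend $v$ by $u$ outside $I$. Let $t_0$ be an end of $I$ and suppose that $\eps=|\wt z(t_0)-z(t_0)|\le1/C_w$. Then
$$\max_I|\wt z-z|+\|d_v\|_{L^1}\le C_w\eps\quad\text{and}\quad0\le W(v)\le C_w\eps^2.$$
\end{lemma}
\begin{proof}
For small $\eps$ the curve $\wt z$ stays in $\Omega_5$. Put $\zeta=\wt z-z$. Given $t\in I$, let $\ell$, $W$ and $Z=\max|\zeta|_B$ be computed on the interval between $t_0$ and $t$ only. Equation \eqref{eqn:ham} and \eqref{eqn:norms} give
\begin{equation}\label{eqn:Z}
Z\le|\zeta(t_0)|_B+a^2(\ell+Z).
\end{equation}
The maximum condition for $\wt z$ gives
$$0\le h(\wt z,v)-h(\wt z,u)\le h(z,v)-h(z,u)+\ip{d_v,\zeta}+\Lambda|\zeta|^2,$$
and hence $W\le\ell Z+Z^2$. As long as $\ell\le r$, Lemma \ref{lem:excess} yields $4a^2\ell^2\le\ell Z+Z^2$. Considering the cases $\ell\ge Z$ and $\ell<Z$, we get $2a^2\ell\le Z$. Together with \eqref{eqn:Z} this implies
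$$2a^2\ell\le Z\le3|\zeta(t_0)|_B.$$
Now $\ell$ is continuous in $t$ and vanishes at $t_0$. If $3|\zeta(t_0)|_B<2a^2r$, it can never reach $r$, so all these estimates hold on the whole of $I$.
\end{proof}

\begin{lemma}\label{lem:regular}
For $w\in\Reg$, the curve $z$ is the only extremal on $[0,T]$ starting at $\Psi_-(w)$, and the only one ending at $\Psi_+(w)$. It is strictly minimizing, it is generated by an ordinary control, and $\dot z$ has bounded variation. The maps $\Psi_\pm$ are injective on $\Reg$, and $\Psi_+\circ\Psi_-^{-1}:\Psi_-(\Reg)\to\Psi_+(\Reg)$ preserves $\vol$.
\end{lemma}
\begin{proof}
The first assertion is Lemma \ref{lem:stable} with $\eps=0$. An extremal determines its midpoint, so $\Psi_\pm$ are injective.

Let $(\wt x,v)$ have the same end-points as $(x,u)$. By \eqref{eqn:cost},
$$\C(\wt x,v)-\C(x,u)=S(w)-S_v(w)\ge0.$$
In the case of equality, Lemma \ref{lem:S} shows that $z^{v,w}$ is an extremal starting at $\Psi_-(w)$. It therefore equals $z$, and $\wt x=x$.

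Choose a measurable $v(t)\in U$ maximizing $h(z(t),\cdot)$. The control equal to $v$ on a short interval and to $u$ elsewhere has $W=0$ and $\ell\le r$. By Lemma \ref{lem:excess}, $d_v=0$ a.e.\ on each such interval, so $v$ generates $z$.

Next, apply Lemma \ref{lem:stable} to the extremal $t\mapsto z(t+s)$. It gives $\int_0^{T-s}|\dot z(t+s)-\dot z(t)|\dd t=O(s)$ as $s\to0$. Thus $\dot z$ agrees a.e.\ with a function of bounded variation.

Finally, $\Psi_\pm$ are differentiable at each point of $\Reg$, relative to $\Reg$, with differentials $\Id\pm\frac12JA$. So $\Reg$ splits into countably many pieces on which they are Lipschitz, and the area formula applies \cite[3.1.8, 3.2.5]{Fed}. The two Jacobians agree, since transposition gives
$$\det(\Id-\tfrac12JA)=\det(\Id+\tfrac12AJ)=\det(\Id+\tfrac12JA).\qedhere$$
\end{proof}

\paragraph{Proof of Theorem \ref{thm:short}.}
Cover $K$ by finitely many balls of the form $\Omega_1$. Let $G_T$ be the intersection of $K$ with the union of the corresponding sets $\Psi_-(\Reg)$, and apply Lemmata \ref{lem:measure} and \ref{lem:regular}. \qed

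\medskip
Denote by $\Phi_T:G_T\to\T^\ast Q$ the map $z(0)\mapsto z(T)$. By Lemma \ref{lem:regular} it is injective on all of $G_T$, and it preserves $\vol$ on each of the finitely many pieces. Consequently
\begin{equation}\label{eqn:preimage}
\vol\big(\Phi_T^{-1}(N)\big)\le\vol(N)\quad\text{for every Borel set }N.
\end{equation}

\paragraph{Proof of Theorem \ref{thm:main}.}
Now let $T$ be arbitrary and fix a compact set $K$. For a large integer $m$ put $\tau=T/m$ and $N=K\setminus(G_\tau\cap G_{2\tau})$, so that $\vol(N)\le5C\tau^2$. Let $z:[0,T]\to K$ be an extremal.

Suppose that $z(i\tau)\in N$ for some $i<m$, and take the first such $i$. Then $z(0)\in\Phi_\tau^{-i}(N)$. By \eqref{eqn:preimage},
\begin{equation}\label{eqn:loss}
\vol\Big(\bigcup_{0\le i<m}\Phi_\tau^{-i}(N)\Big)\le5CT\tau.
\end{equation}
Hence, if $z(0)$ lies outside this set, Lemma \ref{lem:regular} applies to $z$ on every interval $[i\tau,(i+2)\tau]\subset[0,T]$. Each sub-interval of length at most $\tau$ is contained in one of these, so $z$ has all the asserted properties with $\eps=\tau$. Choosing $m$ with $\eps\le\tau\le2\eps$ gives the quantitative statement.

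The intersection over $m$ of the sets in \eqref{eqn:loss} is null. Take the union of these null sets over rational $T$ and over a sequence of compact sets exhausting $\T^\ast Q$. By Lemma \ref{lem:limits}, any extremal on a compact interval extends to a rational final time. This completes the proof. \qed

\section{Long arcs and sub-Finsler geodesics}\label{sec:long}

\paragraph{The second variation of a short arc.}
We return to a short time $T$, a point $w\in\Reg$ and its extremal $z=(x,p)$. By \eqref{eqn:norms} we have $|A\delta|_\ast\le4|\delta|_B$, so $\frac12JA$ has norm at most $2a^2$ with respect to $|\cdot|_B$. Thus the Cayley transform
$$M=(\Id+\tfrac12JA)(\Id-\tfrac12JA)^{-1}$$
is well defined, and it is symplectic because $A$ is symmetric. We write $[\varphi]=\varphi(T)-\varphi(0)$. For a trajectory $(\wt x,v)$ near $x$ put $\xi=\wt x-x$ and
$$E=\C(\wt x,v)-\C(x,u)-[\ip{p,\xi}].$$
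Let $\bar\xi$ be the midpoint of $\xi(0)$ and $\xi(T)$, and let $\delta=(\bar\xi,\beta)$ with any small $\beta\in\R^n$. We have $\nabla S(w)=(-[p],[x])$ and $[\ip{p,\xi}]=\ip{\bar p,[\xi]}+\ip{[p],\bar\xi}$. So \eqref{eqn:cost} gives
\begin{equation}\label{eqn:E}
E=\ip{\beta,[\xi]}-\big(S_v(w+\delta)-S(w)-\ip{\nabla S(w),\delta}\big).
\end{equation}
We shall also use an algebraic identity. Suppose that the end-values of $\zeta=(\xi,\pi)$ have the midpoint $\delta=(\bar\xi,\beta)$ and that $[\zeta]=JA\delta$. Then $\zeta(T)=M\zeta(0)$ and $A\delta=(-[\pi],[\xi])$, whence
\begin{equation}\label{eqn:algebra}
\ip{\beta,[\xi]}-\tfrac12\ip{A\delta,\delta}=\tfrac12[\ip{\pi,\xi}].
\end{equation}

\begin{lemma}\label{lem:second}
For almost every $z(0)\in\Psi_-(\Reg)$ the following hold.
\begin{enumerate}[(i)]
\item All extremals $\wt z=z+\zeta$ on $[0,T]$, with $\zeta=(\xi,\pi)$ and $\eps=|\zeta(0)|\to0$, satisfy
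$$\zeta(T)=M\zeta(0)+o(\eps),\qquad E=\tfrac12[\ip{\pi,\xi}]+o(\eps^2).$$
\item Let $x+\xi^j$ be trajectories with $(\xi^j(0),\xi^j(T))/r_j\to(\xi_0,\xi_1)$, where $r_j\to0^+$. Then either $E_j/r_j^2\to+\infty$, or there are $\pi_0,\pi_1$ with $M(\xi_0,\pi_0)=(\xi_1,\pi_1)$ and
$$\liminf E_j/r_j^2\ge\tfrac12\big(\ip{\pi_1,\xi_1}-\ip{\pi_0,\xi_0}\big).$$
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The set $\Psi_-(\Reg)$ is the union of the sets $\Psi_-(\{w'\in\Reg:C_{w'}\le j\})$, $j=1,2,\dots$ After discarding a null set, we may assume that $z(0)$ is a point of outer density of one of them. Then this set contains a point $\Psi_-(w')$ at distance $o(\eps)$ from $\wt z(0)$.

Let $w+\delta$ be the midpoint of $\wt z$. Lemma \ref{lem:stable} at $w$ gives $\delta=O(\eps)$. The same lemma at $w'$ shows that $\wt z$ is $o(\eps)$-close to the extremal of $w'$. Hence $w'=w+\delta+o(\eps)$ and
$$[\zeta]=J\nabla S(w')-J\nabla S(w)+o(\eps)=JA\delta+o(\eps),$$
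which gives the first formula. Relative to the extremal of $w'$, we also have $W(v)=o(\eps^2)$ and $\|d_v\|_{L^1}=o(\eps)$. So Lemma \ref{lem:compare} at $w'$, followed by \eqref{eqn:taylor}, gives
\begin{align*}
S_v(w+\delta)&=S(w')+\ip{\nabla S(w'),w+\delta-w'}+o(\eps^2)\\
&=S(w)+\ip{\nabla S(w),\delta}+\tfrac12\ip{A\delta,\delta}+o(\eps^2).
\end{align*}
The second formula now follows from \eqref{eqn:E} and \eqref{eqn:algebra}.

(ii) Use \eqref{eqn:E} with $r_j\beta$ in place of $\beta$, together with $S_v\le S$ and \eqref{eqn:taylor}. For every $\beta\in\R^n$ we obtain
$$\liminf E_j/r_j^2\ge\ip{\beta,\xi_1-\xi_0}-\tfrac12\ip{A\delta,\delta},\qquad\delta=\big(\tfrac12(\xi_0+\xi_1),\beta\big).$$
The right-hand side is a polynomial of degree at most two in $\beta$. It is either unbounded above or attains its maximum. At a maximum point, $\xi_1-\xi_0$ is the $p$-component of $A\delta$. Hence the vectors $\delta\mp\frac12JA\delta$ have the form $(\xi_0,\pi_0)$ and $(\xi_1,\pi_1)$, and \eqref{eqn:algebra} applies.
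\end{proof}

\paragraph{Proof of Theorem \ref{thm:jacobi}.}
We use the global coordinates of $\R^n$, and remove from the sets $G_\tau$ the null sets of Lemma \ref{lem:second}. The bounds \eqref{eqn:loss} for $\tau=T/2^j$ are summable. By the Borel--Cantelli lemma and an exhaustion by compact sets, for almost every $z_0$ Lemmata \ref{lem:stable}, \ref{lem:regular} and \ref{lem:second} apply to each piece of every sufficiently fine uniform dyadic partition. The differentials $M_{ts}$ are then products of the matrices $M$. For a trajectory with the same end-points as $x$, the quantities $E$ of the pieces add up to $\C(\wt x,v)-\C(x,u)$.

(i) Fix such a partition $(t_i)$. If the assertion fails, there are trajectories $\wt x^j\ne x$, converging uniformly to $x$, with the same end-points and no greater cost. The numbers $r_j=\max_i|\wt x^j(t_i)-x(t_i)|$ are positive, because the pieces of $z$ are strictly minimizing. Pass to a subsequence along which $(\wt x^j(t_i)-x(t_i))/r_j\to\xi_i$. Then $\xi_0=\xi_m=0$ and some $\xi_i\ne0$. Apply Lemma \ref{lem:second}(ii) to each piece. The quotients $E_j/r_j^2$ are bounded below and their sum is non-positive, so the first alternative never occurs. We obtain a broken Jacobi field with $\I\le0$, a contradiction.

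(ii) On a common fine partition, choose broken Jacobi fields $V^\theta$ depending affinely on $\theta\in\R^n$, with end-value $\xi_m=\theta$ and with $\I(V^0)<0$. Take $b>0$ such that $\I(V^\theta)<0$ for $|\theta|\le b$.

For $r>0$ consider broken extremals built from the data of $V^\theta$ as follows. Start at $z_0+r(0,\pi_0^+)$, follow any extremal between the nodes, and add $r(0,\pi_i^+-\pi_i^-)$ at each interior node $t_i$. The projection $\wt x$ is a trajectory. By Lemmata \ref{lem:stable} and \ref{lem:second}(i), it is $O(r)$-close to $x$ and
$$\wt x(T)=x(T)+r\theta+o(r),\qquad\sum E=\tfrac12r^2\I(V^\theta)+o(r^2),$$
uniformly in $|\theta|\le b$ and in all choices. Fix $r$ so small that the first error is at most $rb/2$ and $\sum E<0$.

Repeat the construction with the flow of the field $F_\eps$ of Lemma \ref{lem:limits} in place of extremals. As $\eps\to0$ these curves subconverge, piece by piece, to broken extremals of the above kind. So for small $\eps$ they are defined for all $|\theta|\le b$ and end over $x(T)+r\Gamma_\eps(\theta)$, where $\Gamma_\eps$ is continuous and $|\Gamma_\eps(\theta)-\theta|\le b$. Brouwer's theorem, applied to $\theta-\Gamma_\eps(\theta)$, gives a zero of $\Gamma_\eps$. In the limit we get a broken extremal with $\wt x(T)=x(T)$, and its cost is smaller than that of $x$. Since $r$ is arbitrarily small, the proof is complete. \qed

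\paragraph{Proof of Corollary \ref{cor}.}
(i) Adjoin to $U$ an isolated point at which $f=0$ and $L=0$. The extremals in $\{H>0\}$ do not change. Since $L=0$, a strictly minimizing arc is the only curve of the system joining its end-points in the given time. A faster trajectory followed by rest would be a different one, because $\ip{p,\dot x}=H>0$ along the extremal. Now apply Theorem \ref{thm:main}.

(ii) Along an extremal $\|u\|^2=2H$. So the extremals in $\{2H<j^2\}$ are those of the problem with $U=\{\|u\|\le j\}$. A shorter competitor, parametrized with constant speed, would have its control in $U$ and a smaller cost. Apply Theorem \ref{thm:main} for $j=1,2,\dots$ \qed

\paragraph{Proof of Theorem \ref{thm:norms}.}
Assume (a). The convex conjugate of $\frac12\|\cdot\|^2$ is then $C^{1,1}$. So $H$ is locally $C^{1,1}$ and extremals solve $\dot z=J\nabla H(z)$. As above, it suffices to compare the costs of a short arc, of duration $\tau$, and of a competitor $(x+\xi,v)$ of no greater speed. Both lie in one chart. Put $r=\max|\xi|$ and $\pi=r\dot\xi/|\dot\xi|$, with $\pi=0$ where $\dot\xi=0$. Then
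$$\tfrac12\|v\|^2\ge\ip{p+\pi,\dot x+\dot\xi}-H(x+\xi,p+\pi)\ge\tfrac12\|u\|^2+\tfrac{\mathrm d}{\mathrm dt}\ip{p,\xi}+r|\dot\xi|-Cr^2.$$
Since $\xi$ vanishes at both ends, the difference of costs is at least $(2-C\tau)r^2$. This proves (b).

\medskip
Assume that (a) fails, so that $k\ge2$. We first find very flat pieces of the unit sphere. For every $\eps>0$ there are $u,v$ with
$$\|u+v\|^2+\|u-v\|^2-2\|u\|^2<\eps|v|^2.$$
The left-hand side is at least $2\|v\|^2-2\|u\|^2$. For small $\eps$ we may therefore normalize $\|u\|=1$, and then $0<\|v\|\le2$. Let $\lambda$ be a covector of dual norm one with $\ip{\lambda,u}=1$, and put $\alpha=\ip{\lambda,v}$. From $\|u\pm v\|\ge|1\pm\alpha|$ we get
$$\alpha^2\le\eps|v|^2,\qquad\|u\pm v\|^2\le(1\pm\alpha)^2+\eps|v|^2.$$
Put $b=\frac12(v-\alpha u)$. For small $\eps$ we have $|\alpha|\le\frac12$ and $|b|\ge|v|/4$. The vector $u\pm b$ lies on the segment from $u$ to $(u\pm v)/(1\pm\alpha)$, so $\|u\pm b\|\le1+32\eps|b|^2$. Thus there are unit vectors $u_j$, unit covectors $\lambda_j$, bounded vectors $b_j\ne0$ and numbers $\eps_j\to0$ with
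$$\ip{\lambda_j,u_j}=1,\qquad\ip{\lambda_j,b_j}=0,\qquad\|u_j\pm b_j\|\le1+\eps_j|b_j|^2.$$
After passing to a subsequence and changing linear coordinates, $\lambda_j\to(1,0,\dots,0)$. Writing $\hat u=(u^2,\dots,u^k)$, we may then assume $|\hat b_j|\ge|b_j|/2$.

Let $I_j=[4^{-j},2\cdot4^{-j}]$ for $j\ge1$. Fix smooth functions $\beta_j\ge0$, supported in $I_j$ and not identically zero, with $\|\beta_j\|_{C^j}\le2^{-j}$. Keeping these fixed, we may pass to a subsequence of the vectors along which $\lambda_j$ and $\eps_j$ converge as fast as we please. Then there is a bounded smooth curve of covectors $\lambda(s)$, $s\in\R$, equal to $\lambda_j$ on $I_j$ and with first component at least $\frac12$. On $Q=\R\times\R^{k-1}\ni(s,y)$ consider the frame given by
$$\dot s=\phi\,\ip{\lambda(s),u},\qquad\dot y=\phi\,\hat u,$$
where $\phi$ is a smooth positive function on $Q$.

First take $\phi=1$. Let $\nu(s)$ be the dual norm of $\lambda(s)$. Choose measurably a unit vector $u(s)$ with $\ip{\lambda(s),u(s)}=\nu(s)$, equal to $u_j$ on $I_j$. Then $\nu'(s)=\ip{\lambda'(s),u(s)}$ a.e., because $\ip{\lambda(\cdot),u(s)}$ touches $\nu$ from below at $s$. It follows that
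$$\dot s=\nu(s),\qquad\dot y=\hat u(s),\qquad p=(1/\nu(s),0)$$
defines a unit-speed normal extremal over $-1\le s\le1$. Over $I_j$ it has length $|I_j|$ and is the graph of an affine map $y=\gamma_j(s)$, with coefficients bounded in $j$. Now put
$$\phi=1+\sum_j\beta_j(s)\,|y-\gamma_j(s)|^2.$$
This function is smooth, and $\phi=1$, $\mathrm d\phi=0$ along our curve. So the curve remains a normal extremal. Over $I_j$ compare it with the graph of $\gamma_j(s)+\operatorname{dist}(s,\pa I_j)\,\hat b_j$, which has the same end-points. The length of this graph is
$$\int_{I_j}\frac{\|u_j\pm b_j\|}{\phi}\dd s\le(1+\eps_j|b_j|^2)(1-c_j|b_j|^2)\,|I_j|,$$
where $c_j>0$ depends only on $\beta_j$ and on a bound for the vectors $b_j$. We choose the subsequence so that $\eps_j<c_j$. Then none of the arcs over $I_j$ minimizes length, and (b) fails. \qed

\appendix
\section{Technical results}\label{app}

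\paragraph{Limits of trajectories.}
We use the compactness of relaxed controls \cite[Ch.~IV]{War}. Each sequence of controls on $[0,T]$ has a subsequence $u_j$ and a limit control $u$ such that $\int_0^t\varphi(s,u_j(s))\dd s\to\int_0^t\varphi(s,u(s))\dd s$ for all $t$ and all continuous $\varphi$ on $[0,T]\times U$.

\begin{lemma}\label{lem:limits}
A sequence of solutions of \eqref{eqn:ham} on $[0,T]$ lying in a compact set has a subsequence which converges uniformly to a solution, with convergence of the costs. Moreover, there are locally Lipschitz vector fields $F_\eps$ on $\T^\ast Q$, whose integral curves solve \eqref{eqn:ham}, such that uniform limits of these curves as $\eps\to0$ are extremals. In particular, every covector starts an extremal.
\end{lemma}
\begin{proof}
The first part follows from the Arzel\`a--Ascoli theorem and the above compactness, applied to the integral form of \eqref{eqn:ham}. For the second, take a smooth locally finite partition of unity $\chi_i$ and points $c_i\in U$ with $h(\cdot,c_i)\ge H-\eps$ on the support of $\chi_i$. Put $F_\eps=\sum_i\chi_iJ\nabla h(\cdot,c_i)$. Its integral curves solve \eqref{eqn:ham} with the control giving the mass $\chi_i(z(t))$ to $c_i$, and they satisfy $\int(H-h)\le\eps T$. In the limit this gives \eqref{eqn:max}.
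\end{proof}

\paragraph{A proof of Lemma \ref{lem:measure}.}
We use Minty's parametrization of the graph of a subdifferential, as in \cite{AA}. Translate the coordinates so that the balls $\Omega_j$ are centered at $0$. By Lemma \ref{lem:S}, the function
$$g(w)=T^{-1}S(w)+\tfrac32\Lambda|w|^2$$
is convex on $\Omega_3$, with a Lipschitz constant depending only on $\Lambda$ and $\rho$. Extend it to a convex function on $\R^{2n}$ with the same constant. On $\Omega_3$ we have $\pa S(w)=T(\pa g(w)-3\Lambda w)$, and the Hessian of $g$, where it exists, is $B/T$.

The map $P=(\Id+\pa g)^{-1}$ is defined everywhere, is $1$-Lipschitz, and is the gradient of a convex function. So its differential $D$ exists a.e., is symmetric, and satisfies $0\le D\le\Id$. Define the Lipschitz map
$$\Theta(m)=P(m)-\tfrac T2J\big(m-(1+3\Lambda)P(m)\big),\qquad m\in\R^{2n}.$$

Let $z_0\in\Omega_1$. The set-valued map $w\mapsto z_0+\frac12J\pa S(w)$ has a closed graph and non-empty convex values. It sends the closed ball of radius $\rho/2$ around $z_0$ into itself. By Kakutani's theorem there are $w\in\Omega_2$ and $y\in\pa g(w)$ with
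$$z_0=w-\tfrac T2J(y-3\Lambda w)=\Theta(w+y).$$
If $w\in\Reg$, this says that $z_0=\Psi_-(w)$. Hence
$$\Omega_1\setminus\Psi_-(\Reg)\subset\Theta(\Sigma),\qquad\text{where }\Sigma=P^{-1}(\Omega_2\setminus\Reg).$$
The set $\Sigma$ is bounded independently of $T$, because $\pa g$ is. By the area formula, it suffices to show that $|\det\mathrm d\Theta|\le CT^2$ a.e.\ on $\Sigma$.

We have $\mathrm d\Theta=D-\frac T2JN$ with $N=\Id-(1+3\Lambda)D$. The matrices $D$ and $N$ are bounded, so
$$\det\mathrm d\Theta=\det D-\tfrac T2\operatorname{tr}\big(JN\operatorname{adj}D\big)+O(T^2).$$
The matrix $N\operatorname{adj}D$ is diagonal in an orthonormal eigenbasis of $D$, hence symmetric. Since $J$ is antisymmetric, the trace vanishes.

It remains to bound $\det D$ on $\Sigma$. The points at which $g$ is not twice differentiable form a null set. By the area formula for $P$, we have $\det D=0$ a.e.\ on the preimage of this set. At any other $m\in\Sigma$, the point $w=P(m)$ satisfies $\sigma_2(B)>a^4/2$. Differentiating the relation $m-P(m)\in\pa g(P(m))$ gives $D=(\Id+B/T)^{-1}$. Since $B>0$, we conclude that
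$$0\le\det D=\frac1{\det(\Id+B/T)}\le\frac{T^2}{\sigma_2(B)}\le\frac{2T^2}{a^4}.$$
This completes the proof. \qed

\end{document}
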